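# MINIMAX ESTIMATION OF LOCATION SUBJECT TO A SMALL GAIN AT A POINT, AND THE ADMISSIBILITY OF PITMAN'S ESTIMATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Pitman's estimate of a real location parameter has constant mean squared error $v$, which we assume finite. Let $\Delta(t)$ be the least increase in maximum risk at which the risk at one point can be lowered to $v-t$. For normal errors Bickel (1983) showed that $\Delta(t)=t^{2+o(1)}$ as $t\to0$. We treat absolutely continuous errors through a single spectral function $S$, and

(1) Give an integral test which implies that Pitman's estimate is inadmissible, and a companion test, less restrictive than Stein's (1959) condition, which implies that it is admissible. Under a tail condition (B) the two tests decide every case.

(2) Determine, up to constant factors, the largest gain available for a given increase in maximum risk, under (B) and a bounded variation condition (A).

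(3) Give an exact asymptotic formula for $\Delta(t)$ when (A) holds, the conditional variance has a finite second moment, and $S$ vanishes only at 0. For standard exponential errors $\Delta(t)\sim t^3/9$.

(4) Show that for $n$ observations from Student's distribution with $\nu$ degrees of freedom, where $(n-1)\nu>2$, Pitman's estimate is admissible if and only if $(n-1)\nu\ge3$.

## I. THE PROBLEM

We observe $(X,Y)$. With $Z=X-\theta$, the law of $(Z,Y)$ does not depend on $\theta\in R$. Given $Y$, the error $Z$ has a density $f=f_Y$ with mean 0 and variance $\sigma^2=\sigma_Y^2$, and $v=E\sigma^2<\infty$. These are standing assumptions. They cover every sample from a density $h(x-\theta)$ for which some equivariant estimate has finite risk: $Y$ is then the vector of differences and $X$ is Pitman's (1939) minimax estimate.

Write $M(\theta,\delta)=E_\theta(\delta-\theta)^2$, and define

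$$T(\varepsilon)=\sup\{v-M(0,\delta):\ \sup_\theta M(\theta,\delta)\le v+\varepsilon\},$$

$$\Delta(t)=\inf\{\varepsilon\ge0:\ T(\varepsilon)\ge t\}.$$

By translation invariance, $X$ is admissible exactly when $T(0)=0$.

Let $E_Y$ be conditional expectation given $Y$, and let $\hat h(\omega)=\int e^{i\omega x}h(x)dx$. Put $k(z)=zf(z)$ and

$$S(\omega)=E|\hat k(\omega)|^2,\qquad \bar S(\omega)=E\min(\sigma^4\omega^2,\sigma^2),\qquad U(\varepsilon)=\int_0^1\frac{d\omega}{\varepsilon+\bar S(\omega)}. \tag{1.1}$$

The function $S$ is even and continuous, and $S\le\bar S$. We shall invoke two conditions.

**(A)** There is a constant $b\ge1$ such that, for all $Y$ and $z$, the variation of $f_Y$ on $[z,z+1]$ is at most $b\int_{z-b}^{z+b}f_Y$.

**(B)** $\liminf_{\omega\to0}S(\omega)/\bar S(\omega)>0$.

Condition (A) holds for one observation from a bounded unimodal density. It also holds for samples of any size from $h$ if $e^{cx}h(x)$ is nondecreasing for some $c$, since $e^{ncz}f_Y(z)$ is then nondecreasing. This includes the exponential, double exponential, logistic and Student distributions.

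Condition (B) holds whenever $E\sigma^4<\infty$, since then $S(\omega)/\omega^2\to E\sigma^4$. For heavier tails one can use

$$|\hat k(\omega)|\ge|\omega|\sigma^2-|\omega|^3E_YZ^4/6. \tag{1.2}$$

With Karamata's theorem this gives (B) when $E_YZ^4/\sigma^4$ is bounded and $\Pr(\sigma>s)$ varies regularly with index in $[-4,-2)$.

The problem of finding $\Delta$ belongs to the restricted Bayes theory of Hodges and Lehmann (1952). Its normal case underlies work on sparse means (Johnstone (1994)), on misspecified models (Armstrong, Kline and Sun (2023)) and on robust empirical Bayes rules (Koenker and Gu (2026)). The constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018) apply to general models, but they compare two parameter values and are designed for large gains.

The question whether $T(0)=0$ is older. Stein (1959) proved admissibility when $E\sigma^3<\infty$, and Brown (1966) treated other losses. Perng (1970) constructed examples showing that the exponent 3 cannot be lowered. For normal errors Brown (1971) tied admissibility to recurrence of a diffusion. In general models Eaton (1992, 2001) obtained sufficient conditions from recurrence of a Markov chain. We know of no earlier general test for the inadmissibility of Pitman's estimate on the line, and of no earlier instance of it for samples from a standard distribution.

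Section II contains the admissibility tests. Sections III and IV give the order and the exact behaviour of the trade-off. Section V treats Student samples.

Below, $c$ and $C$ are positive constants depending only on the law of $(Z,Y)$ and on quantities declared fixed. We write $x\asymp y$ for $cy\le x\le Cy$.

## II. THE CONNECTION TO ADMISSIBILITY

**Theorem 2.1.**

(a) If $\int_0^{\omega_0}d\omega/S(\omega)<\infty$ for some $\omega_0>0$, then $X$ is inadmissible.

(b) If $\int_0^1d\omega/\bar S(\omega)=\infty$, then $X$ is admissible.

Hence, under (B), $X$ is admissible if and only if $U(0)=\infty$.

*Notes:*

(1) The integrals have the form of the Chung–Fuchs (1951) recurrence test. Neither part needs (A). If (B) fails, it may happen that neither part applies.

(2) Since $\bar S(\omega)\le|\omega|E\sigma^3$, part (b) contains Stein's theorem for our model. It also allows $\Pr(\sigma>s)\asymp s^{-3}\log s$.

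Write an estimate as $\delta=X-\psi(X,Y)$, and call $g_\psi(\theta)=v-M(\theta,\delta)$ its gain. Let $P$ be a finite measure, with total mass $|P|$. When the integrated risk is finite,

$$\int g_\psi\,dP=E\int\{2\psi\,(k*P)-\psi^2\,(f*P)\}\,dx. \tag{2.1}$$

The supremum of (2.1) over all $\psi$, or over bounded $\psi$, is

$$D(P)=E\int\frac{(k*P)^2}{f*P}\,dx.$$

For standard normal errors this is the Fisher information used by Bickel. Put $p(P)=\sup_xP[x,x+1]$.

Fix an even Schwartz probability density $\kappa$, positive on $[-1,1]$, with $0\le\hat\kappa\le1$ and $\hat\kappa=0$ off $[-1,1]$. One may take for $\hat\kappa$ the normalized convolution square of a smooth even bump. Let $\kappa_\Omega(x)=\Omega\kappa(\Omega x)$. For fixed $\Omega$ we have $\sup(\kappa_\Omega*P)\asymp p(P)$.

We need three lemmas.

**Lemma 2.1.** Let $\varepsilon,s\ge0$. If $D(P)+\varepsilon|P|\ge sP\{0\}$ for every finite $P$, then $T(\varepsilon)\ge s-\varepsilon$.

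**Lemma 2.2.** Fix $\omega_0>0$. For all $\varepsilon\ge0$ and finite $P$,

$$p(P)\le C\,\{D(P)+\varepsilon|P|\}\int_0^{\omega_0}\frac{d\omega}{\varepsilon+S(\omega)},$$

provided the integral is finite.

The third lemma supplies priors. Stein used one wide Cauchy prior, and we mix such priors over all scales. Fix $0<\gamma\le1$; any value will do until Section IV. Let

$$\chi(x)=\max\{e^{-|x|},\ \gamma/(1+x^2)\},$$

so that $|\chi'|\le\chi$. Given $L\ge1$, put $L_j=2^jL$ and $\chi_j(x)=\chi(x/L_j)$ for $j\ge0$. Given $q_j\ge0$ with sum 1, put $B_j=\sum_{i\ge j}q_i$ and

$$Q=\sum q_j\chi_j,\qquad Q^\#=\sum q_j\chi_j/L_j,$$

$$N(x)=E_Y\big[(1+|Z|)\{|Q(x-Z)-f*Q(x)|+Q^\#(x-Z)\}\big],$$

$$a(Q)=\sum\frac{q_j^2}{B_j}L_j\bar S(1/L_j)+\varepsilon|Q|.$$

Here $0/0=0$, and $Q$ is identified with the measure $Q(\theta)d\theta$. Note that $\chi\le Q\le Q(0)=1$ and $|Q'|\le Q^\#\le Q$.

**Lemma 2.3.** Let $\varepsilon>0$.

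(i) For every such $Q$ with $a(Q)<\infty$,
$$D(Q)\le E\int \frac{N^2}{f*Q}\le Ca(Q).$$

(ii) There is such a $Q$ with $a(Q)\le C/U(\varepsilon)$.

### Proof of Theorem 2.1 from Lemmas 2.1–2.3

In case (a), Lemma 2.2 gives $D(P)\ge cP\{0\}$. So $T(0)>0$ by Lemma 2.1.

In case (b), suppose $g_\psi\ge0$ and take $Q$ from Lemma 2.3(ii). By (2.1) and the Schwarz inequality,

$$E\int\psi^2(f*\chi)\le E\int\psi^2(f*Q)\le4D(Q)\le C/U(\varepsilon).$$

Let $\varepsilon\to0$. It follows that $\psi=0$ a.e. ∎

### Proof of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* This is the usual duality argument. Let $F$ be a finite set containing 0, and let $0<\eta<1$. The vectors in $R^F$ lying below the gain of some bounded $\psi$ form a convex set. If $s1_{\{0\}}-\varepsilon-\eta$ were outside it, separation would give a probability $P$ on $F$ with $D(P)\le sP\{0\}-\varepsilon-\eta$. This is excluded by hypothesis. So some $\psi_{F,\eta}$ has gain at least $s1_{\{0\}}-\varepsilon-\eta$ on $F$.

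Let $F$ increase and $\eta\to0$ along an ultrafilter. For each $\theta$ the functions $\psi_{F,\eta}$ are eventually bounded in $L^2$ under $\theta$, so they have a weak limit. Two such limits agree a.e. where both sampling densities are positive. As the model is dominated, the limits are versions of one function $\psi$. The gain is weakly upper semicontinuous, so $g_\psi\ge s1_{\{0\}}-\varepsilon$. ∎

*Proof of Lemma 2.2.* Let $u=\kappa_{\omega_0}*P$ and $m=\sup u$. The Schwarz inequality gives $D(u)\le D(P)$. Since $f*u\le m$ and $\int u^2\le m|P|$, Plancherel's theorem gives

$$\frac1{2\pi}\int(\varepsilon+S)|\hat u|^2\le m\{D(P)+\varepsilon|P|\}.$$

On the other hand,

$$(2\pi m)^2\le\Big(\int|\hat u|\Big)^2\le\int(\varepsilon+S)|\hat u|^2\cdot\int_{-\omega_0}^{\omega_0}\frac{d\omega}{\varepsilon+S}.$$

Combine these, divide by $m$, and use $m\asymp p(P)$. ∎

*Proof of Lemma 2.3.* (i) Since $E_YZ=0$, we have $|k*Q|\le N$. This gives the first inequality.

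Let $\zeta(x)=\min(|x|^{1/2},x^{-2})$ and $\zeta_j(x)=\zeta(x/L_j)$. Summing geometric series shows that $\sum_{j\le i}\zeta_j\le C\chi_i$. By Jensen's inequality, $f*\chi_i\ge e^{-\sigma/L_i}\chi_i$. So the functions

$$\xi_j=f*\zeta_j+\zeta_j1\{\sigma\le L_j\}$$

satisfy

$$\sum_jB_j\xi_j=\sum_iq_i\sum_{j\le i}\xi_j\le C\,f*Q.$$

Let $N_j$ be $N$ with $\chi_j$ and $\chi_j/L_j$ in place of $Q$ and $Q^\#$. Then $N\le\sum q_jN_j$, and the Schwarz inequality yields

$$\frac{N^2}{f*Q}\le C\sum_j\frac{q_j^2}{B_j}\,\frac{N_j^2}{\xi_j}. \tag{2.2}$$

Suppose $\sigma>L_j$. We have $N_j(x)\le3E_Y[(1+\sigma+|Z|)\chi_j(x-Z)]$. Therefore

$$\int\frac{N_j^2}{f*\zeta_j}\le9E_Y(1+\sigma+|Z|)^2\int\frac{\chi_j^2}{\zeta_j}\le C\sigma^2L_j. \tag{2.3}$$

Suppose instead that $\sigma\le L_j$. For all $z$,

$$\int\frac{(\chi(x-z)-\chi(x))^2}{\zeta(x)}dx\le Cz^2. \tag{2.4}$$

For $|z|\le1$ this follows from $|\chi'|\le\chi$. For $|z|>1$ it follows from $1/\zeta(x)\le|x|^{-1/2}+x^2$. Thus, in $L^2(dx/\zeta_j)$, the function $\chi_j(\cdot-z)-\chi_j$ has norm at most $C|z|L_j^{-1/2}$, and $\chi_j/L_j$ has norm at most $CL_j^{-1/2}$. Minkowski's inequality gives

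$$\int\frac{N_j^2}{\zeta_j}\le\frac C{L_j}\{E_Y(1+|Z|)(1+\sigma+|Z|)\}^2\le\frac{C(1+\sigma^4)}{L_j}. \tag{2.5}$$

Since $L_j\bar S(1/L_j)\ge\bar S(1)/L_j$, (2.3) and (2.5) imply $E\int N_j^2/\xi_j\le CL_j\bar S(1/L_j)$. Now apply (2.2).

(ii) Take $L=1$ and

$$r_j=\frac{1}{2^j\{\varepsilon+\bar S(2^{-j})\}},\qquad r=\sum r_j,\qquad u_j=\frac1r\sum_{i\ge j}r_i,\qquad q_j=u_j^2-u_{j+1}^2.$$

Then $U(\varepsilon)\le r<\infty$ and $q_j^2/B_j\le4r_j^2/r^2$. So the sum in $a(Q)$ is at most $4/r$.

The sequence $2^{j/2}u_j$ is the convolution of $2^{j/2}r_j/r$ with a summable geometric sequence. By Young's inequality,

$$\varepsilon|Q|\le C\varepsilon\sum2^ju_j^2\le C\varepsilon\sum2^jr_j^2/r^2\le C/r.\qquad∎$$

## III. THE ORDER OF THE TRADE-OFF FOR SMALL GAINS

Let $\mathcal G$ be the set of nonnegative, continuous, integrable functions. For $\Omega\ge1$ define

$$\|G\|_\Omega^2=\frac1{8\pi}\int_{|\omega|>\Omega}\frac{|\hat G|^2}{S},$$

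$$\Lambda_\Omega(t)=\inf\Big\{\int G+\|G\|_\Omega^2:\ G\in\mathcal G,\ G(0)\ge t\Big\}. \tag{3.1}$$

We omit the subscript when $\Omega=1$.

**Theorem 3.1.** Assume (A) and (B), and fix $\Omega\ge1$. Then for $0<\varepsilon\le1$,

$$\frac c{U(\varepsilon)}\le\Lambda_\Omega(T(\varepsilon))\le\frac C{U(\varepsilon)}. \tag{3.2}$$

The second inequality does not need (B).

**Corollary 3.1.** Assume (A) and (B). Suppose that $\bar S(\omega)\asymp\omega^\alpha$ as $\omega\downarrow0$, and that $S(\omega)\asymp\omega^{-2\beta}$ as $\omega\to\infty$. Put $\rho=1+1/(2\beta)$. Then for small $t$,

$$\begin{aligned}\Delta(t)&\asymp t^{\rho\alpha/(\alpha-1)}&&\text{if }1<\alpha\le2,\\ \log(1/\Delta(t))&\asymp t^{-\rho}&&\text{if }\alpha=1,\\ \Delta(t)&=0&&\text{if }\alpha<1.\end{aligned}$$

If instead $S$ decreases faster than every power, the same statements hold with $\rho=1+o(1)$.

*Note.* The two sides of (3.2) separate tails from smoothness. An excess risk $\varepsilon$ buys a gain near 0 whose integral is of order $1/U(\varepsilon)$, and this depends only on the law of $\sigma$. The amount needed to form a peak of height $t$ is $\Lambda(t)$, which depends on the high frequencies of $k$. Bickel's exponent 2 is the case $\alpha=2$, $\rho=1+o(1)$.

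Condition (A) implies

$$\sup_{[z,z+1]}f\le(b+1)\int_{z-b}^{z+b}f. \tag{3.3}$$

In particular $f$ is bounded, and $\int S=2\pi E\int k^2<\infty$. For $G\in\mathcal G$ and $u\ge\Omega$,

$$G(0)\le\frac1{2\pi}\int|\hat G|\le u\int G+C\|G\|_\Omega\Big(\int_u^\infty S\Big)^{1/2}. \tag{3.4}$$

So $\Lambda_\Omega(t)>0$ for $t>0$. Multiples of $\kappa$ show that $\Lambda_\Omega(t)\le Ct$. Scaling $G$ gives

$$s\Lambda_\Omega(t)\le\Lambda_\Omega(st)\le s^2\Lambda_\Omega(t),\qquad s\ge1. \tag{3.5}$$

Hence $\Lambda_\Omega$ increases continuously from 0 to $\infty$.

**Lemma 3.1.** Assume (A) and fix $\Omega\ge1$. For finite $P$, with $p=p(P)$, and for $G\in\mathcal G$ with $\|G\|_\Omega<\infty$,

$$\int S|\hat P|^2\le CpD(P),\qquad\int G\,dP\le Cp\int G+C\|G\|_\Omega\{pD(P)\}^{1/2}.$$

The next lemma is a crude form of the Beurling–Selberg majorant; see Vaaler (1985). We write TV for total variation.

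**Lemma 3.2.** Let $R$ be integrable with $\mathrm{TV}(R)<\infty$, and let $d_j$ be its variation on $[j/\Omega,(j+1)/\Omega]$. Then

$$|R(x)-R*\kappa_\Omega(x)|\le C\sum_j\frac{d_j}{1+(\Omega x-j)^2}. \tag{3.6}$$

Moreover there is a continuous $R^+\ge R$ whose transform vanishes off $[-\Omega,\Omega]$, with $\int(R^+-R)\le C\,\mathrm{TV}(R)/\Omega$. Here $C$ does not depend on $\Omega$.

**Lemma 3.3.** Assume (A). Let $\varepsilon>0$ and $g_\psi\ge-\varepsilon$, and let $Q$ be as in Lemma 2.3(i). Put

$$J=E\int\Big(\psi-\frac{k*Q}{f*Q}\Big)^2f*Q.$$

Then $J\le Ca(Q)$. For each $\Omega\ge1$ there is $G\in\mathcal G$ with $G(0)\ge g_\psi(0)$ and

$$\int G\le D(Q)+\varepsilon|Q|-J+Ca(Q)/\Omega, \tag{3.7}$$

$$\|G\|_\Omega\le J^{1/2}+\Big(\frac1{2\pi}\int_{|\omega|>\Omega}S|\hat Q|^2\Big)^{1/2}. \tag{3.8}$$

Again $C$ does not depend on $\Omega$.

### Proof of Theorem 3.1 from Lemmas 3.1–3.3

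For the second inequality, take $Q$ from Lemma 2.3(ii) and apply Lemma 3.3. Since $f*Q\le1$, the last term in (3.8) is at most $D(Q)^{1/2}$. Thus $\int G+\|G\|_\Omega^2\le C/U(\varepsilon)$, as required.

For the first, let $a=1/U(\varepsilon)$ and define $t$ by $\Lambda_\Omega(t)=a$. Choose $G\in\mathcal G$ with $G(0)\ge t$ and $\int G+\|G\|_\Omega^2\le2a$. Lemma 3.1, followed by Lemma 2.2 and (B), gives

$$tP\{0\}\le\int G\,dP\le C\{ap(P)+D(P)\}\le C\{D(P)+\varepsilon|P|\}.$$

By Lemma 2.1, $T(\varepsilon)+\varepsilon\ge ct$.

The rule $\psi=m\,\mathrm{sgn}\,x$ has gain at least $-m^2$ everywhere, and gain $2mE|Z|-m^2$ at 0. Taking $m=\min(\sqrt\varepsilon,E|Z|)$ shows that $T(\varepsilon)\ge c\varepsilon$. So $T(\varepsilon)\ge ct$, and (3.5) finishes the proof. ∎

*Proof of Corollary 3.1.* Fix $\Omega$ beyond which $S\asymp\omega^{-2\beta}$, and put $u=t^{-1/(2\beta)}$. The function $G(\theta)=t\kappa(u\theta)/\kappa(0)$ shows that $\Lambda_\Omega(t)\le Ct^\rho$. Inequality (3.4), with the same $u$, shows that $\Lambda_\Omega(t)\ge ct^\rho$. If $S$ decreases faster than every power, this lower bound holds for all large $\beta$, so $\Lambda_\Omega(t)=t^{1+o(1)}$.

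Finally, $U(\varepsilon)\asymp\varepsilon^{1/\alpha-1}$ for $\alpha>1$, and $U(\varepsilon)\asymp\log(1/\varepsilon)$ for $\alpha=1$. Substitute in (3.2). The case $\alpha<1$ is Theorem 2.1(a). ∎

### Proof of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* By (3.3), $f*P\le Cp$. Plancherel's theorem gives the first claim.

Let $K$ be an even Schwartz function with $0\le\hat K\le1$ and $\hat K=1$ on $[-\Omega,\Omega]$. By (3.4), $\hat G$ is integrable, so

$$\int G\,dP=\int G\,(K*P)+\frac1{2\pi}\int\hat G(1-\hat K)\overline{\hat P}.$$

Use $|K*P|\le Cp$ in the first term and the Schwarz inequality in the second. ∎

*Proof of Lemma 3.2.* Rescale so that $\Omega=1$. The difference $|R(x)-R(x-u)|$ is at most the sum of those $d_j$ with $|x-j|\le|u|+1$. Integrating against $\kappa(u)du$ gives (3.6).

Let $K$ be the convolution of $\kappa$ with $1/(1+x^2)$. Then $K(x)\ge c/(1+x^2)$, and $\hat K$ vanishes off $[-1,1]$. Take $R^+=R*\kappa+C\sum d_jK(\cdot-j)$. ∎

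*Proof of Lemma 3.3.* By (2.1),

$$0\le\int Q(g_\psi+\varepsilon)=D(Q)+\varepsilon|Q|-J. \tag{3.9}$$

Lemma 2.3(i) now shows that $J$ and $E\int\psi^2(f*Q)$ are at most $Ca(Q)$.

We split $Q(g_\psi+\varepsilon)$ into a convolution with $k$ and a remainder of small variation. Put

$$w=\psi\cdot(f*Q),\qquad G_1(\theta)=2E\int k(x-\theta)w(x)dx.$$

Since $E\int k^2$ and $E\int w^2$ are finite, $G_1$ is continuous. It is integrable because

$$E\Big[\sigma\int|w|\Big]\le\Big\{v|Q|\,E\int\psi^2(f*Q)\Big\}^{1/2}.$$

Its transform satisfies $|\hat G_1|^2\le4S\,E|\hat w|^2$. Also $E\int(w-k*Q)^2\le J$, because $f*Q\le1$. Hence $G_1$ satisfies (3.8).

The remainder $R=Q(g_\psi+\varepsilon)-G_1$ is integrable, and equals

$$2E\int k(x-\theta)\{Q(\theta)-f*Q(x)\}\psi(x)dx-E\int f(x-\theta)Q(\theta)\psi^2(x)dx+\varepsilon Q(\theta).$$

For a locally Lipschitz function $\Phi$, let $\Phi^*(z)$ be the essential supremum of $|\Phi|+|\Phi'|$ within distance $b+1$ of $z$. Apply (A) and (3.3) on each interval $[j,j+1]$ and sum. This gives

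$$\mathrm{TV}(f\Phi)\le CE_Y\Phi^*(Z). \tag{3.10}$$

For $\Phi(z)=z\{Q(x-z)-f*Q(x)\}$ the right side is at most $CN(x)$. Here we use $|Q'|\le Q^\#$ and $Q^\#(x+u)\le e^{|u|}Q^\#(x)$. For $\Phi(z)=Q(x-z)$ it is at most $Cf*Q(x)$. Therefore

$$\mathrm{TV}(R)\le CE\int|\psi|N+CE\int\psi^2(f*Q)+\varepsilon|Q|\le Ca(Q),$$

by the Schwarz inequality and Lemma 2.3(i).

Let $G=G_1+R^+$, with $R^+$ from Lemma 3.2. Then $G\ge Q(g_\psi+\varepsilon)\ge0$, so $G(0)\ge g_\psi(0)$. Since $\hat G=\hat G_1$ off $[-\Omega,\Omega]$, (3.8) holds. Finally, (3.7) follows from (3.9). ∎

## IV. THE EXACT BEHAVIOUR OF $\Delta(t)$ WHEN $E\sigma^4<\infty$

**Theorem 4.1.** Assume (A), that $V=E\sigma^4<\infty$, and that $S(\omega)>0$ for $\omega\ne0$. Then as $t\to0$,

$$\Delta(t)\sim\frac{\Lambda(t)^2}{16V}. \tag{4.1}$$

In particular, for constants $\lambda,r>0$ and with $\omega\to\infty$:

(i) If $S(\omega)\sim\lambda\omega^{-2}$, then $\Delta(t)\sim t^3/(9\lambda V)$.

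(ii) If $-\log S(\omega)\sim\lambda\omega^r$, then $\displaystyle\Delta(t)\sim\frac{\pi^2t^2}{4V}\Big(\frac\lambda{\log(1/t)}\Big)^{2/r}$.

**TABLE I.** *The price of a gain $t$, for one observation from the standard density*

| Errors | $\Delta(t)$ | Source |
|---|---|---|
| triangular | $\asymp t^2$ | Note below |
| normal | $\sim\pi^2t^2/(4\log(1/t))$ | Theorem 4.1(ii) |
| logistic | $\sim9t^2/\log^2(1/t)$ | Theorem 4.1(ii) |
| double exponential | $\asymp t^{7/3}$ | Corollary 3.1 |
| gamma, shape $\beta\ge1$ | $\asymp t^{2+1/\beta}$ | Corollary 3.1 |
| exponential | $\sim t^3/9$ | Theorem 4.1(i) |

*Note.* Zeros of $S$ can change the answer. Integrating $G\in\mathcal G$ against periodic Fejér kernels gives

$$2\pi G(0)\le u\sum_j|\hat G(ju)|,\qquad u>0. \tag{4.2}$$

For $f(z)=(1-|z|)_+$, the function $S$ has a double zero at each $2\pi j$. So $\|G\|<\infty$ forces $\hat G(2\pi j)=0$ for $j\ne0$, and (4.2) gives $\Lambda(t)\ge t$. By Theorem 3.1, $\Delta(t)\asymp t^2$. Bickel's normal-theory conclusion $\Delta(t)=o(t^2)$ is therefore false for triangular errors.

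### Proof of the lower bound in (4.1)

Let $\varepsilon\to0$, $L=(V/\varepsilon)^{1/2}$ and $Q=\chi(\cdot/L)$. Then $a(Q)\le C\sqrt\varepsilon$. We first show that

$$\limsup\ LD(Q)\le V\int\chi. \tag{4.3}$$

Let $\mu(u)$ be the norm of $(\chi(\cdot-u)-\chi)/u$ in $L^2(dx/\chi)$. It is bounded, by (2.4), and $\limsup_{u\to0}\mu^2(u)\le\int\chi$. Fix $\eta>0$.

Where $\sigma\le\eta L$ we have $f*Q\ge e^{-\eta}Q$, so Minkowski's inequality gives

$$L\int\frac{(k*Q)^2}{f*Q}\le e^\eta\{E_YZ^2\mu(Z/L)\}^2.$$

Where $\sigma>\eta L$ the left side is at most $L\sigma^2|Q|\le C\sigma^4/\eta^2$. Dominated convergence, followed by $\eta\to0$, proves (4.3).

Now apply Lemma 3.3. The square of the last term in (3.8) is at most $v\Omega^{-2}\int Q'^2\le C\sqrt\varepsilon/\Omega^2$. Since $S>0$ on $[1,\Omega]$, we have $\|G\|^2\le\|G\|_\Omega^2+C_\Omega(\int G)^2$. On adding (3.7) to the square of (3.8), the terms $-J$ and $J$ cancel. We obtain

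$$\Lambda(T(\varepsilon))\le D(Q)+\varepsilon|Q|+C\sqrt\varepsilon/\Omega+C_\Omega\varepsilon.$$

Divide by $\sqrt{V\varepsilon}$ and let $\varepsilon\to0$, then $\Omega\to\infty$. By (4.3) the upper limit is at most $2\int\chi$, which tends to 4 as $\gamma\to0$. So $\Lambda(T(\varepsilon))\le(4+o(1))\sqrt{V\varepsilon}$, which gives the lower bound. ∎

### Proof of the upper bound in (4.1)

Fix $\eta>0$. Given $G\in\mathcal G$, put $a=\int G+\|G\|^2$ and define $\varepsilon$ by $4\sqrt{V\varepsilon}=(1+\eta)a$. We claim that, once $a$ is small enough,

$$D(P)+\varepsilon|P|\ge\int G\,dP\qquad\text{for all finite }P. \tag{4.4}$$

Granting this, Lemma 2.1 gives $T(\varepsilon)\ge G(0)-\varepsilon$. Take $G$ nearly optimal for $\Lambda((1+\eta)t)$. Then $\varepsilon=O(t^2)$, so $T(\varepsilon)\ge t$ for small $t$. The upper bound follows from (3.5) on letting $\eta\to0$.

Suppose (4.4) fails along a sequence of pairs $(G,P)$ with $a\to0$. Let $u=\kappa*P$, and normalize $P$ so that $\max u=u(x_0)=1$. Lemma 3.1 gives $D(P)+\varepsilon|P|\le C\{a+(aD(P))^{1/2}\}$. Hence

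$$D(P)\le Ca,\qquad|P|\le C/a,\qquad\int S|\hat P|^2\le Ca. \tag{4.5}$$

*The prior is locally flat.* On each bounded set $S(\omega)\ge c\omega^2$. Fourier inversion and (4.5) therefore give

$$\sup|u'|\le C\sqrt a,\qquad\sup|\kappa_\Omega*P-u|\le C_\Omega\sqrt a.$$

For fixed $\Omega$ and small $a$, it follows that $P$ gives mass at most $C/\Omega$ to each interval of length $1/\Omega$, with $C$ independent of $\Omega$. By (3.10), $\mathrm{TV}(f)\le C$. So (3.6) yields $|f*P-f*\kappa_\Omega*P|\le C/\Omega$. Since $\Omega$ is arbitrary,

$$\sup_{x,Y}|f*P-f*u|=o(1),\qquad f*P\le1+o(1). \tag{4.6}$$

*Two trial functions.* Let $m=(\varepsilon/V)^{1/2}\asymp a$ and $s=\kappa*\mathrm{sgn}(\cdot-x_0)$. Define

$$\psi_0=m\sigma^2s,\qquad\hat\psi_1=\frac{\hat k\,\hat G\,(1-\hat\kappa)}{2S}.$$

We have $|s|\le1$, $s'=2\kappa(\cdot-x_0)$ and $E_YZ=0$. So, by dominated convergence,

$$\int g_{\psi_0}dP\ge4mE\Big[\sigma^2Z^2\int_0^1u(x_0-yZ)dy\Big]-\varepsilon|P|=(1+\eta)a-o(a)-\varepsilon|P|. \tag{4.7}$$

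Since $|\hat G|\le a$ and $1-\hat\kappa(\omega)=O(\omega^2)$,

$$E\int_{|\omega|\le2}|\hat\psi_1|^2\le Ca^2,\qquad E\int\psi_1^2\le\|G\|^2+Ca^2. \tag{4.8}$$

Plancherel's theorem gives $2E\int\psi_1(k*P)=\int G\,dP-\int Gu$. With (4.6) and (4.8) this shows that

$$\int g_{\psi_1}dP\ge\int G\,dP-a-o(a). \tag{4.9}$$

*The cross term.* In (2.1) for $\psi_0+\psi_1$ the cross term is $-2mE[\sigma^2\int\psi_1s\,(f*P)]$. Split $f*P$ into $f*u$ and $f*P-f*u$.

The function $s\,(f*u)$ has spectrum in $[-2,2]$ and squared $L^2$ norm at most $C/a$. By (4.8) it contributes $O(a^{3/2})$. By (4.5) and (4.6), the squared $L^2$ norm of $f*P-f*u$ is $o(1/a)$, uniformly in $Y$. So it contributes $o(a)$.

Adding (4.7) and (4.9), we get

$$D(P)+\varepsilon|P|\ge\int G\,dP+\eta a-o(a).$$

This contradicts the failure of (4.4). ∎

### Proof of (i) and (ii)

(i) For each $\eta>0$, the quantity $\|G\|^2$ lies between the two values $(1\pm\eta)(4\lambda)^{-1}\int G'^2\pm C_\eta(\int G)^2$. If $G(0)\ge t$, then

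$$\int\Big(G+\frac{G'^2}{4\lambda}\Big)\ge\lambda^{-1/2}\int G^{1/2}|G'|\ge\tfrac43\lambda^{-1/2}t^{3/2}.$$

Equality holds for $G=(t^{1/2}-\lambda^{1/2}|\theta|)_+^2$. Thus $\Lambda(t)\sim\frac43\lambda^{-1/2}t^{3/2}$.

(ii) Let $u_t=\{\log(1/t)/\lambda\}^{1/r}$. It suffices to show that $\Lambda(t)\sim2\pi t/u_t$. Fix $0<\eta<1$.

The Fejér kernel of height $t$ and bandwidth $u=(1-\eta)u_t$ has $\int G=2\pi t/u$ and $\|G\|^2=O(t^{1+c})$. This gives the upper bound.

Conversely, let $G(0)\ge t$ and $\|G\|^2\le Ct$, and put $u_1=(1+\eta)u_t$. Averaging (4.2) over $u_1\le u\le u_1+1$ gives

$$2\pi t\le(u_1+1)\Big\{\int G+2\int_{|\omega|>u_1}|\hat G|\Big\}.$$

The last integral is at most $C\|G\|(\int_{u_1}^\infty S)^{1/2}=O(t^{1+c})$. Let $\eta\to0$. ∎

## V. SAMPLES FROM STUDENT'S DISTRIBUTION

Let $X_1-\theta,\dots,X_n-\theta$ be independent with Student density $h(x)\asymp(1+|x|)^{-\nu-1}$, where $\nu>0$ need not be an integer. Put $\tau=(n-1)\nu$.

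**Theorem 5.1.** Suppose $\tau>2$. Then Pitman's estimate has finite risk, and it is admissible if and only if $\tau\ge3$. If in addition $n\le3$ or $\nu<1$, then as $t\to0$,

$$\Delta(t)=t^{(\tau-2)/(\tau-3)+o(1)}\quad(3<\tau<4),\qquad\log(1/\Delta(t))=t^{-1+o(1)}\quad(\tau=3).$$

*Notes:*

(1) For $n=2$ Pitman's estimate is the sample mean. So the mean of two observations with $2<\nu<3$ is best equivariant and minimax, yet inadmissible. The better estimate comes from Lemma 2.1, and we have no closed form for it.

(2) For Cauchy samples Pitman's estimate is admissible for every $n\ge4$.

*Proof.* Take $\theta=0$, and let $s\ge2$.

*An upper bound on $\bar S$.* Let $e$ be the error of any equivariant estimate. Then $\sigma^2\le E_Ye^2$. The function $x\mapsto\min(\omega^2x^2,x)$ is within a factor 2 of a convex increasing function on $[0,\infty)$. Jensen's inequality therefore gives

$$\bar S(\omega)\le2E\min(\omega^2e^4,e^2). \tag{5.1}$$

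For $n=2$ use $X_1$, and for $n=3$ use the median. In both cases

$$\Pr(|e|>s)\le Cs^{-\tau}. \tag{5.2}$$

For $n\ge4$ use the observation $X_i$ that maximizes $w_i=\prod_{l\ne i}h(X_l-X_i)$. Let $X_j$ be the observation nearest to 0. Since $|X_l-X_j|\le2|X_l|$, the joint density is at most

$$Ch(X_j)w_j\le Ch(X_j)(w_iw_j)^{1/2}.$$

If $|X_i|>s$, then either every observation exceeds $s/2$ in absolute value or $|X_i-X_j|>s/2$. Hence

$$\Pr(|e|>s)\le Cs^{-n\nu}+C\int_{s/2}^\infty h(u)H(u)^{n-2}du,\qquad H(u)=\int\{h(x)h(x-u)\}^{1/2}dx.$$

If $\nu<1$, then $H(u)\le Cu^{-\nu}$, and (5.2) holds again. If $\nu\ge1$, then $H(u)\le Cu^{-1}\log(1+u)$. Except when $n=4$ and $\nu=1$, this gives

$$\Pr(|e|>s)\le Cs^{-3}\log s. \tag{5.3}$$

In the exceptional case use the midpoint of the closest pair of observations, and let $d$ be their distance. If $d>s/2$, three observations exceed $s/4$ in absolute value, which has probability $O(s^{-3})$. If $d\le s/2$ and $|e|>s$, both members of the pair exceed $s/2$ in absolute value, and the other two observations are at least $d$ apart. This has probability at most

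$$Cs^{-3}\int_0^{s}\frac{du}{1+u}.$$

So (5.3) holds here too.

In all cases the risk is finite. When $\tau\ge3$ we have (5.3), and (5.1) gives $\bar S(\omega)\le C\omega\log(1/\omega)$ for small $\omega>0$. Theorem 2.1(b) proves admissibility.

*A lower bound on $S$.* The event that all spacings of the ordered sample lie in $[s,2s]$ depends only on $Y$, and has probability at least $cs^{-\tau}$. Up to translation and reflection, $f_Y$ is proportional to the likelihood $\prod h(X_l-\theta)$. On this event the likelihood is:

- of order $s^{-(n-1)(\nu+1)}$ within distance 1 of each observation;
- everywhere at most $Cs^{-(n-1)(\nu+1)}\sum_lh(X_l-\theta)$;
- at most $C|\theta-X_1|^{-n(\nu+1)}$ when $|\theta-X_1|>4ns$.

Since $\tau>2$ implies $n(\nu+1)>5$, it follows that $\sigma^2\asymp s^2$ and $E_YZ^4\le Cs^4$ on this event. Apply (1.2) with $s$ a small constant multiple of $1/\omega$. For small $\omega>0$ this gives

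$$S(\omega)\ge c\,\omega^{\tau-2}. \tag{5.4}$$

If $\tau<3$, Theorem 2.1(a) proves inadmissibility.

*The price.* When (5.2) holds and $3\le\tau<4$, (5.1) and (5.4) give $S\asymp\bar S\asymp\omega^{\tau-2}$ near 0. In particular (B) holds. All derivatives of $\log h$ are bounded. So (A) holds, and each derivative of $k$ is bounded by a constant multiple of $(1+|z|)f$. Hence $S$ decreases faster than every power, and Corollary 3.1 applies with $\alpha=\tau-2$. ∎
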